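# Removing Mixture of Gaussian and Arbitrary Impulse Noise by Convex Patch-Based Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first determine when the repetition of patches suffices to remove a mixture of Gaussian noise and impulses with arbitrary values. For images with $n$ pixels and at most $K$ distinct $d\times d$ patches, the minimax error tends to its limit for constant images, namely the squared worst-case bias of the median, if and only if $K=o(n)$ and $\log K=o(d^2)$. The limit is attained in polynomial time, without knowing the noise levels or which patches are similar. We then give a variational filter, with a rate of convergence, in which the image and the non-local weights are found together by convex programming. Finally, when the impulses have a common unknown law, we show that the error tends to zero for every impulse probability below 1, under a mild condition on the gray levels.

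## 1. Introduction

Recorded images usually suffer from two kinds of noise at once: a small perturbation of every gray value, and the complete loss of some values at unknown positions. Many of the best restoration methods rely on the fact that a small patch of an image tends to occur many times. In this paper we ask what this fact alone makes possible.

An image is a function $u:I\to[0,1]$, where $I=(\mathbb Z/N\mathbb Z)^2$ has $n=N^2$ pixels. The mixed noise model is

$$
v(i)=\begin{cases}\eta(i)&\text{if }\chi(i)=1,\\ u(i)+\sigma Z(i)&\text{if }\chi(i)=0,\end{cases}
$$

where $\sigma\ge0$, the $Z(i)$ are standard Gaussian, the $\chi(i)$ are Bernoulli with parameter $p$, and all the $Z(i),\chi(i)$ are independent. We consider two assumptions on the impulses.

- **(A) Arbitrary impulses.** Here $p<1/2$, and the $\eta(i)$ are any real random variables. They may depend on $u$, $\chi$ and $Z$.
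- **(C) Impulses with a common law.** Here $p<1$, and the $\eta(i)$ are i.i.d., independent of $(\chi,Z)$, with an unknown law.

Uniform impulses and salt-and-pepper noise are cases of (C). Model (A) also covers impulses that depend on the image, and impulse probabilities that vary across the image while staying below $p$.

Many methods have been proposed for mixed noise. Some use a local impulse detector, like the trilateral filter [1]. Others use an $\ell^1$ or $\ell^0$ data term [2, 3], or adapt the non-local means filter (NL-means) [4] by means of a robust patch distance [5, 6, 7]. Non-local variational models either take their weights from the degraded image [8], or optimize them together with the image, which leads to a non-convex problem [9].

The theory is less developed. Rates for NL-means are known for smooth, piecewise smooth and periodic images under additive noise [10, 11]. Blanchard, Fermanian and Marienwald [12] analyze the averaging of similar mean vectors from uncontaminated samples. Results on robust matrix recovery [13, 14] require low rank, whereas the matrix of patches can have full rank as soon as there are $d^2$ distinct patches.

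Our starting point is the work of Hu, Li and Liu [7], which refines the similarity principle of [5]. For Gaussian noise, they prove that a weighted mean over the set $I_i$ of patches similar to the patch at $i$ converges at the rate $|I_i|^{-1/2}$. This set is defined by the unknown image. Their filter for mixed noise, and the link between its quality and their degree of similarity, are supported by experiments. They leave for future work the use of redundancy in detecting impulses.

We prove a similarity principle for mixed noise that does not need the sets $I_i$. It assumes no smoothness, no low rank and no separation between different patches. Under (A), we characterize when self-similar images can be restored as accurately as constant ones, and we attain this accuracy in polynomial time. Under (C), we obtain a vanishing error for every $p<1$. We also show that weights which decrease with the patch distance can fail under (A).

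The main tool is a convex description of self-similarity. Its weight matrices come from the Peng–Wei relaxation of $K$-means [15], analyzed for separated clusters in [16]. Its quadratic form is related to the convex cluster penalty of [17], but we keep the nonnegativity of the weights. This is what permits a number of distinct patches almost exponential in $d^2$.

The rest of the paper is arranged as follows. Section 2 states the convergence theorems and proves two general bounds for random weighted means. Section 3 defines the filters and proves the convergence theorems. Section 4 discusses computation and compares with NL-means. Section 5 concludes.

## 2. Convergence Theorems for Self-Similar Images

### 2.1. Weighted Means and Degree of Similarity

Let $d\le N$ be odd, let $P$ be the $d\times d$ square centered at $0$, and let $\mathcal N_i=i+P$. The patch of $f$ at $i$ is $f(\mathcal N_i)=(f(i+x))_{x\in P}$. Let $\Pi f$ be the $I\times P$ matrix with these patches as rows.

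Inner products and norms of images, patches and $I\times P$ matrices are **normalized by the number of entries**. Thus $\|\hat u-u\|^2$ is the mean squared error, $\|f\|_1$ is the mean of $|f|$, and $\langle\Pi f,\Pi g\rangle=\langle f,g\rangle$.

Fix a partition of $I$ into search windows of at most $m$ pixels, where $m\ge2$. A single window is allowed. Put

$$\tau=\frac{\sqrt{\log m}}{d}.$$

Let $\mathcal W$ be the set of symmetric positive semidefinite $I\times I$ matrices $W$ with nonnegative entries and row sums 1, such that $W_{ij}=0$ when $i$ and $j$ are in different windows. Their eigenvalues lie in $[0,1]$. Set

$$
\nu(W)=\frac{\operatorname{tr}W}{n},\qquad
\mathcal E_W(f)=\langle\Pi f,(\mathrm{Id}-W)\Pi f\rangle=\frac1{2n}\sum_{i,j}W_{ij}\|f(\mathcal N_i)-f(\mathcal N_j)\|^2 .
$$

**Definition 1.** Let $0<\kappa\le1$ and $0\le\varepsilon\le1$. An image $u$ is *$(\kappa,\varepsilon)$-self-similar* if some $W\in\mathcal W$ satisfies $\nu(W)\le\kappa$ and $\mathcal E_W(u)\le\varepsilon^2$.

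For example, let $I_i$ be the set of $j$ in the window of $i$ with $u(\mathcal N_j)=u(\mathcal N_i)$. Taking $W_{ij}=\mathbf 1\{j\in I_i\}/|I_i|$ shows that every image is $(\kappa,0)$-self-similar with

$$
\kappa=\frac1n\sum_i\frac1{|I_i|}=\frac1n\sum_{\text{windows}}\#\{\text{distinct patches centered in the window}\}.\tag{1}
$$

For Gaussian noise, $\sigma^2\kappa$ is the error of the oracle that averages over the sets $I_i$.

Approximate repetition is also covered. Suppose that each patch of $u$ has at least $M$ patches within distance $\varepsilon/2$ in its window. This is a noise-free version of a lower bound on the degree of similarity of [7]. In each window, choose a maximal family of patches with mutual distances greater than $\varepsilon$. There are at most $n/M$ of them in total. Attach every patch to one of them within distance $\varepsilon$, and let $W$ average over the resulting groups. This shows that $u$ is $(1/M,\varepsilon)$-self-similar.

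### 2.2. Convergence Theorems

#### 2.2.1. Convergence Theorems for Mixed Noise

Let $\Phi$ be the standard Gaussian distribution function, with the convention $\Phi(t/0)=1$ for $t\ge0$. For $p<1/2$, define

$$
b=\sigma\,\Phi^{-1}\Big(\frac1{2(1-p)}\Big),\qquad \beta=2(1-p)\Phi(1/\sigma)-1 .
$$

The number $b$ is the worst-case bias of the median, which Huber [18] showed to be minimax for estimating a single value. For instance, $b\approx0.32\,\sigma$ when $p=0.2$. We have $\beta>0$ if and only if $b<1$.

Let $\mathcal R(n,d,K)=\inf_{\hat u}\sup_{u,\eta}\mathbb E\|\hat u-u\|^2$. The infimum is over all estimators. The supremum is over all impulses in model (A) and all images with at most $K$ distinct $d\times d$ patches.

**Theorem 1.** *Fix $0<p<1/2$ and $\sigma\ge0$ with $b<1/2$. Let $N\to\infty$, with $K\ge1$ and $d$ depending on $N$ in such a way that $d\to\infty$ and $d/N\to0$. Then $\mathcal R(n,d,K)\ge b^2$, and*

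$$
\mathcal R(n,d,K)\to b^2\quad\Longleftrightarrow\quad \frac Kn\to0\ \text{ and }\ \frac{\log K}{d^2}\to0 .\tag{2}
$$

*When these conditions hold, the limit is attained by a polynomial-time filter that uses only $v$, $d$ and $K$.*

The restriction $b<1/2$ is natural, since the constant estimator $1/2$ has error at most $1/4$. So is $p<1/2$: otherwise the constant images $0$ and $1$ can give observations with the same law. The second condition in (2) is a finite form of zero entropy, whose role in filtering goes back to Furstenberg [19].

The upper bound follows from a non-asymptotic result.

**Theorem 2.** *Assume (A) and $b<1$, and let $u$ be $(\kappa,\varepsilon)$-self-similar. The level set filter of Section 3.1, which uses $\kappa$ but neither $p$ nor $\sigma$, satisfies*

$$
\mathbb E\big\|(|\hat u-u|-b)_+\big\|^2\le\frac{32}{\beta}(\kappa+\tau)^{1/4}+\frac{6\varepsilon}{\kappa}.
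$$

So at most pixels, the error exceeds the unavoidable value $b$ by very little. The next filter gives up the exact bias. In return it has a faster rate and needs no information about the image.

**Theorem 3.** *Under the assumptions of Theorem 2, the iterates $w_l$ of the variational filter of Section 3.2, with parameter $0<\mu\le\beta/12$, satisfy*

$$
\mathbb E\|w_l-u\|^2\le2^{-l}+\frac{12}{\beta}\Big(pb+4\varepsilon+\frac{4\kappa+24\tau}{\mu}\Big).
$$

For pure impulse noise, $b=0$ and $\beta=1-2p$. With $\mu=\beta/12$ and $l\ge\log_2n$, we get for **every** image and all impulse values

$$
\mathbb E\|w_l-u\|^2\le\frac{C}{(1-2p)^2}\Big(\frac1n\sum_i\frac1{|I_i|}+\frac{\sqrt{\log m}}{d}\Big).
$$

Here and below, $C$ denotes an absolute constant.

Under (C), the bias and the barrier $p=1/2$ both disappear. Write $e(s)=(\cos s,\sin s)$. Let $\lambda(u)$ be the smallest eigenvalue of the covariance matrix of $e(u(i))$, with $i$ uniform on $I$. It is positive exactly when $u$ takes at least three values.

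**Theorem 4.** *Assume (C), and let $u$ be $(\kappa,\varepsilon)$-self-similar with $\lambda(u)>0$. The circle filter of Section 3.3, which uses none of $p,\sigma,\kappa,\varepsilon$ or the impulse law, satisfies*

$$
\mathbb E\|\hat u-u\|^2\le\frac{C\exp(2\sigma^2)}{(1-p)^4\,\lambda(u)}\,(\kappa+\tau+\varepsilon).
$$

Some condition on the gray levels is needed. Indeed, the lower bound $b^2$ in Section 3.4 uses constant images and impulses with a common law.

#### 2.2.2. Uniform Bounds for Random Weighted Means

To prove these theorems we need bounds that hold for all weights at once. For $W\in\mathcal W$ and $0<\mu\le1$, define

$$
Q_W(f)=\langle\Pi f,(W^{-1}-\mathrm{Id})\Pi f\rangle,\qquad
S_\mu(f)=\min_{W\in\mathcal W}\Big\{\mu Q_W(f)+\frac4\mu\,\nu(W)\Big\}.
$$

The inverse is taken on the range of $W$, and $Q_W(f)=+\infty$ if a column of $\Pi f$ lies outside this range. We have $Q_W\ge\mathcal E_W$ and

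$$
Q_W(f)+\|f\|^2=\sup_G\{2\langle G,\Pi f\rangle-\langle G,WG\rangle\}.\tag{3}
$$

The right side is lower semicontinuous and jointly convex in $(f,W)$. Hence the minimum defining $S_\mu$ is attained, and $S_\mu(f)+\mu\|f\|^2$ is convex.

**Lemma 1.** *For $W\in\mathcal W$ and $0<\theta\le1$, the matrix $W_\theta=(1-\theta)W+\theta\,\mathrm{Id}$ belongs to $\mathcal W$, and*

$$\nu(W_\theta)\le\nu(W)+\theta,\qquad Q_{W_\theta}(f)\le\mathcal E_W(f)/\theta .$$

*If $u$ is $(\kappa,\varepsilon)$-self-similar, then $S_\mu(u)\le4\kappa/\mu+4\varepsilon$.*

*Proof.* An eigenvalue $s$ of $W$ becomes $s'=(1-\theta)s+\theta$, and $(1-s')/s'\le(1-s)/\theta$. For the last claim take $\theta=\mu\varepsilon/2$, or use $W$ itself if $\varepsilon=0$. ∎

We shall use a standard fact. If at most $m$ random variables satisfy $\mathbb E\exp(sX)\le\exp(cs^2/2)$ for all $s$, then their maximum has mean at most $\sqrt{2c\log m}$.

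**Theorem 5.** *Let $\xi(i)$, $i\in I$, be independent and centered, with $|\xi(i)|\le1$. There is a random variable $T\ge0$ with $\mathbb ET\le3\tau$ such that*

$$\langle\Pi\xi,W\Pi\xi\rangle\le\nu(W)+T\quad\text{for all }W\in\mathcal W .$$

*Proof.* For $i\ne j$, let $X_{ij}=\langle\xi(\mathcal N_i),\xi(\mathcal N_j)\rangle$. The patches may overlap, but each pair $\{i+x,j+x\}$, $x\in P$, meets at most two of the other pairs. So the pairs can be split into three classes of mutually disjoint pairs.

Within a class, the products $\xi(i+x)\xi(j+x)$ are independent, centered and bounded by 1. Hölder's inequality and Hoeffding's lemma give $\mathbb E\exp(sX_{ij})\le\exp(3s^2/(2d^2))$.

Let $T_i$ be the maximum of $0$ and of the $X_{ij}$ with $j\neq i$ in the window of $i$. Then $\mathbb ET_i\le\sqrt6\,\tau$. Since the weights are nonnegative with row sums 1,

$$
\langle\Pi\xi,W\Pi\xi\rangle=\frac1n\sum_{i,j}W_{ij}\langle\xi(\mathcal N_i),\xi(\mathcal N_j)\rangle\le\frac1n\sum_i(W_{ii}+T_i).
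$$

Take $T=n^{-1}\sum_iT_i$. ∎

The next theorem is a localized version, in the form of an offset Rademacher bound [20].

**Theorem 6.** *Let $a\in[0,1]^I$ be fixed. Let $\varphi_i$, $i\in I$, be independent random 1-Lipschitz functions with $\varphi_i(0)=0$, and put $\Lambda(w)=n^{-1}\sum_i\varphi_i(w(i)-a(i))$. Then*

$$
X=\sup_{w\in[0,1]^I}\big\{\mathbb E\Lambda(w)-\Lambda(w)-\mu\|w-a\|^2-S_\mu(w)\big\}
$$

*satisfies $\mathbb EX\le24\tau/\mu$.*

*Proof.* Write $\Delta=w-a$ and $J(w)=\mu\|\Delta\|^2+S_\mu(w)$. Let $\xi(i)$ be independent uniform signs. By symmetrization and contraction,

$$
\mathbb EX\le\mathbb E\sup_w\Big\{\frac2n\sum_i\xi(i)\varphi_i(\Delta(i))-J(w)\Big\}\le\mathbb E\sup_w\{2\langle\xi,\Delta\rangle-J(w)\}.\tag{4}
$$

For the contraction step, average over one sign $\xi(i)$ and collect the other terms in $G(w)$. This gives

$$\tfrac12\sup_{w,w'}\big\{\tfrac2n[\varphi_i(\Delta(i))-\varphi_i(\Delta'(i))]+G(w)+G(w')\big\}.$$

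Bound the bracket by $|\Delta(i)-\Delta'(i)|$, remove the absolute value by symmetry in $(w,w')$, and repeat for each $i$.

Now fix $w$ and $W$ with $Q=Q_W(w)<\infty$. Put $\Xi=\Pi\xi$ and $V=\langle\Xi,W\Xi\rangle$. We use the identity

$$
\langle\xi,\Delta\rangle=\langle\Xi,(\mathrm{Id}-W)\Pi w\rangle+\langle W\Xi,\Pi\Delta\rangle+\langle\Xi,(W-\mathrm{Id})\Pi a\rangle .\tag{5}
$$

By the Cauchy–Schwarz inequality in an eigenbasis of $W$, the first term is at most $\langle\Xi,W(\mathrm{Id}-W)\Xi\rangle^{1/2}Q^{1/2}\le\sqrt{VQ}$. The second is at most $\sqrt V\|\Delta\|$, because $W^2\preceq W$.

For the third term, let $c_{ij}$ be the vector $a(\mathcal N_j)-a(\mathcal N_i)$ scaled to norm 1, or $0$ if this vector vanishes. Let $Y_i$ be the maximum of $\langle\xi(\mathcal N_i),c_{ij}\rangle$ over all $j$ in the window of $i$. Then $0\le Y_i\le1$. Since the $c_{ij}$ are deterministic, $\mathbb EY_i\le\sqrt2\,\tau$. Therefore $Y=n^{-1}\sum_iY_i^2$ has mean at most $\sqrt2\,\tau$. The third term of (5) is at most

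$$
\frac1n\sum_{i,j}W_{ij}Y_i\|a(\mathcal N_j)-a(\mathcal N_i)\|\le\sqrt{2Y\mathcal E_W(a)}\le\sqrt{2Y}\,(\sqrt Q+\|\Delta\|).
$$

The last step holds because $\sqrt{\mathcal E_W}$ is a seminorm bounded by $\|\cdot\|$, and $\mathcal E_W(w)\le Q$.

Adding the three bounds and using Theorem 5, we obtain

$$
\begin{aligned}
2\langle\xi,\Delta\rangle&\le2(\sqrt V+\sqrt{2Y})(\sqrt Q+\|\Delta\|)\\
&\le\mu\|\Delta\|^2+\mu Q+\frac{4V+8Y}{\mu}\\
&\le\mu\|\Delta\|^2+\mu Q+\frac4\mu\nu(W)+\frac{4T+8Y}{\mu}.
\end{aligned}
$$

Minimizing over $W$ shows that the last supremum in (4) is at most $(4T+8Y)/\mu$, whose mean is at most $24\tau/\mu$. ∎

## 3. Convex Patch-Based Filters

We first record the effect of the impulses on a comparison with a threshold. For $0\le t\le1$, let $h(t)=2(1-p)\Phi(t/\sigma)-1$.

**Lemma 2.** *If $p<1/2$ and $b<1$, then*

$$h(t)\ge\beta(t-b)\quad(b\le t\le1),\qquad \int_0^th\ge\frac{\beta t^2}4-pb\quad(0\le t\le1).$$

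*Proof.* The function $h$ is concave, with $h(b)\ge0$ and $h(1)=\beta$. This gives the first inequality, and also the second when $b=0$.

If $b>0$, then $h(0)=-p$ and $h(b)=0$. Concavity gives $\int_0^{\min(t,b)}h\ge-pb/2$. Comparing the slopes of the chords on $[0,b]$ and $[b,1]$ gives $\beta b\le p$. Hence

$$\int_0^th\ge\frac\beta2(t-b)_+^2-\frac{pb}2\ge\frac{\beta t^2}{4}-\frac{\beta b^2}2-\frac{pb}2\ge\frac{\beta t^2}4-pb.\qquad∎$$

### 3.1. Level Set Filter

As in the threshold decomposition of the median filter [21], we estimate each level set separately. A self-similar region is accepted as brighter than $t$ when none of its self-similar parts has a clear majority of darker pixels. Testing all the simple subsets of a set in this way is an idea related to multicalibration [22].

Let $\rho=5\sqrt{\kappa+\tau}$, $L=\lceil\rho^{-1/2}\rceil$ and

$$
\mathcal C=\{f\in[0,1]^I:\ \nu(W)\le2\kappa\text{ and }Q_W(f)+\|f\|^2\le2\text{ for some }W\in\mathcal W\}.
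$$

By (3), $\mathcal C$ is convex and compact. For $t\in[0,1]$, put $y_t=\mathbf 1\{v>t\}-1/2$. Call $f\in\mathcal C$ *$t$-bright* if

$$\langle y_t,fg\rangle\ge-\rho\quad\text{for all }g\in\mathcal C,$$

where $fg$ is the pointwise product. The $t$-bright images form a compact convex set, which contains $0$ under the assumptions of Theorem 2.

Start from $U_0\equiv1$. For $l=1,\dots,L$, choose a $t$-bright $f_l$ maximizing $\langle f_l,U_{l-1}\rangle$, and set $U_l=U_{l-1}(1-f_l)$. Ties are broken by a rule depending only on $y_t$. The restored image is

$$\hat u=\int_0^1H_t\,dt,\qquad H_t=1-U_L .$$

*Proof of Theorem 2.* We may assume $\rho\le1$, since otherwise the bound exceeds 1. Let $\xi$ be as in Theorem 5. The Cauchy–Schwarz inequality gives $\langle\xi,f\rangle^2\le\langle\Pi\xi,W\Pi\xi\rangle(Q_W(f)+\|f\|^2)$ whenever $Q_W(f)<\infty$. Hence

$$
\mathbb E\sup_{f\in\mathcal C}\langle\xi,f\rangle\le\sqrt{4\kappa+6\tau}\le\rho/2.\tag{6}
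$$

*Step 1: most level sets belong to $\mathcal C$.* Let $W$ be as in Definition 1. Put $f^*=\mathbf 1\{u>t+b\}$ and $g^*=\mathbf 1\{u\le t-b\}$. Call $t$ good if $\mathcal E_W(f^*)\le\kappa$ and $\mathcal E_W(g^*)\le\kappa$. In that case $f^*,g^*\in\mathcal C$, by Lemma 1 with $\theta=\kappa$. We have $\mathcal E_W(1-f)=\mathcal E_W(f)$ and

$$
\int_{\mathbb R}\mathcal E_W(\mathbf 1\{u>s\})\,ds=\frac1{2n}\sum_{i,j}W_{ij}\|u(\mathcal N_i)-u(\mathcal N_j)\|_1\le\varepsilon .
$$

So the values of $t$ that are not good have measure at most $2\varepsilon/\kappa$.

Fix a good $t$. Whatever the impulses are, $y^-\le y_t\le y^+$, where

$$
y^-=\mathbf 1\{\chi=0,\ u+\sigma Z>t\}-\tfrac12,\qquad y^+=\tfrac12-\mathbf 1\{\chi=0,\ u+\sigma Z\le t\}.
$$

Each of these two images has independent entries.

*Step 2: the bright pixels are covered.* Where $f^*=1$, we have $\mathbb Ey^-=h(u-t)/2\ge0$. Let

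$$\Omega=\sup_{g\in\mathcal C}\langle(\mathbb Ey^--y^-)f^*,g\rangle .$$

If $\Omega\le\rho$, then $f^*$ is $t$-bright. By (6), $\mathbb E\Omega\le\rho/2$. Changing one entry of $y^-$ changes $\Omega$ by at most $1/n$, so $\operatorname{Var}\Omega\le1/n$ by the Efron–Stein inequality. Therefore $\mathbb P(\Omega>\rho)\le4/(n\rho^2)\le\rho^2$, where we used $\rho^4\ge625\tau^2\ge4/n$.

When $f^*$ is $t$-bright, for each $l$ we have

$$\langle f^*,U_L\rangle\le\langle f^*,U_{l-1}\rangle\le\langle f_l,U_{l-1}\rangle=\langle1,U_{l-1}-U_l\rangle .$$

Summing over $l$ gives $\langle f^*,U_L\rangle\le1/L$. Thus

$$\mathbb E\langle f^*,1-H_t\rangle\le\sqrt\rho+\rho^2\le2\sqrt\rho .\tag{7}$$

*Step 3: the dark pixels are not covered.* Where $g^*=1$, Lemma 2 gives $\mathbb Ey^+=-h(t-u)/2\le-\beta(t-u-b)/2$. Let $\Omega'=\sup_{f\in\mathcal C}\langle(y^+-\mathbb Ey^+)g^*,f\rangle$, so that $\mathbb E\Omega'\le\rho/2$. Every $t$-bright $f$ satisfies

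$$-\rho\le\langle y^+,fg^*\rangle\le\Omega'-\frac\beta2\langle(t-u-b)_+,f\rangle .$$

Since $H_t\le f_1+\dots+f_L$, it follows that

$$\mathbb E\langle(t-u-b)_+,H_t\rangle\le3L\rho/\beta\le6\sqrt\rho/\beta .\tag{8}$$

*Step 4: integration over $t$.* At each pixel, $u-b-s_-\le\hat u\le u+b+s_+$, where

$$s_-=\int_0^1\mathbf 1\{t<u-b\}(1-H_t)\,dt,\qquad s_+=\int_0^1\mathbf 1\{t\ge u+b\}H_t\,dt .$$

As $0\le H_t\le1$, we have $s_-^2\le s_-$ and

$$s_+^2=2\iint_{u+b\le s\le t\le1}H_sH_t\,ds\,dt\le2\int_0^1(t-u-b)_+H_t\,dt .$$

Use (7) and (8) for good $t$, and bound both integrands by 1 for the other $t$. This gives

$$\mathbb E\big\|(|\hat u-u|-b)_+\big\|^2\le2\sqrt\rho+\frac{12\sqrt\rho}{\beta}+\frac{6\varepsilon}\kappa .$$

The theorem follows from $\beta\le1$ and $14\sqrt5<32$. ∎

### 3.2. Variational Filter

We combine the $\ell^1$ data term of [2] with $S_\mu$. Start from $w_0\equiv1/2$ and choose

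$$
w_{l+1}\in\operatorname*{argmin}_{w\in[0,1]^I}\big\{\|v-w\|_1+S_\mu(w)+\mu\|w-w_l\|^2\big\}.\tag{9}
$$

By (3), each step is jointly convex in the image $w$ and the weights $W$. No impulse detector or preliminary estimate is needed.

*Proof of Theorem 3.* Apply Theorem 6 with $a=u$ and

$$\varphi_i(s)=(1-\chi(i))\big(|\sigma Z(i)-s|-|\sigma Z(i)|\big)-\chi(i)|s| .$$

For all impulse values, the triangle inequality gives $\|v-w\|_1-\|v-u\|_1\ge\Lambda(w)$. Comparing $w_{l+1}$ with $u$ in (9), we get

$$\Lambda(w_{l+1})+S_\mu(w_{l+1})\le S_\mu(u)+\mu\|w_l-u\|^2 .$$

Next, $\mathbb E\varphi_i(s)=\int_0^{|s|}h$. By Lemma 2 and the definition of $X$, for all $w\in[0,1]^I$ simultaneously,

$$\Lambda(w)+S_\mu(w)\ge(\beta/4-\mu)\|w-u\|^2-pb-X .$$

Since $\beta/4-\mu\ge\beta/6\ge2\mu$, Lemma 1 and Theorem 6 yield

$$
\mathbb E\|w_{l+1}-u\|^2\le\frac12\,\mathbb E\|w_l-u\|^2+\frac6\beta\Big(pb+4\varepsilon+\frac{4\kappa+24\tau}\mu\Big).
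$$

The conclusion follows by induction. ∎

### 3.3. Circle Filter

Under (C), put $r=(1-p)\exp(-\sigma^2/2)$ and $c=p\,\mathbb E\,e(\eta(i))$. Then

$$
M(i):=\mathbb E\,e(v(i))=c+r\,e(u(i)).\tag{10}
$$

All the points $M(i)$ lie on one circle. The noise determines its center and radius, and the gray value is the angle. The filter has three steps.

1. For $y^1=(1+\cos v)/2$ and $y^2=(1+\sin v)/2$, let $w^j$ minimize the convex function $\frac12\|y^j-w\|^2+S_{1/4}(w)$ over $[0,1]^I$. Put $\hat M=(2w^1-1,\,2w^2-1)$.
2. Let $\hat c$ minimize, over $z$ in the closed unit disc, the variance over the pixels of $|\hat M(i)-z|^2$. This is a convex quadratic problem, the algebraic circle fit of [23].
3. Let $\hat u(i)$ maximize $e(s)\cdot(\hat M(i)-\hat c)$ over $s\in[0,1]$.

*Proof of Theorem 4.* By (10), $a=\mathbb Ey^j$ is a 1-Lipschitz function of $u$, so it is $(\kappa,\varepsilon)$-self-similar. Apply Theorem 6 with $\mu=1/4$ and $\varphi_i(s)=-(y^j(i)-a(i))s$. Comparing $w^j$ with $a$ gives

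$$\tfrac12\|w^j-a\|^2+\Lambda(w^j)+S_{1/4}(w^j)\le S_{1/4}(a),$$

and so $\frac14\|w^j-a\|^2\le S_{1/4}(a)+X$. Hence $\delta^2=n^{-1}\sum_i|\hat M(i)-M(i)|^2$ satisfies

$$\mathbb E\delta^2\le C(\kappa+\tau+\varepsilon).\tag{11}$$

Let $D(z)$ and $\hat D(z)$ be the standard deviations over the pixels of $|M(i)-z|^2$ and $|\hat M(i)-z|^2$. By (10), $D(c)=0$ and $D(z)\ge2r\sqrt{\lambda(u)}\,|z-c|$. Since $|M|\le1$ and $|\hat M|\le\sqrt2$, we have $|\hat D-D|\le5\delta$ on the unit disc, which contains $c$. Thus $D(\hat c)\le10\delta$, and

$$|\hat c-c|\le\frac{5\delta}{r\sqrt{\lambda(u)}} .$$

Write $\hat M-\hat c=r\,e(u)+\zeta$. At each pixel, the definition of $\hat u$ gives

$$0\le(e(\hat u)-e(u))\cdot(r\,e(u)+\zeta)\le-\frac r2|e(\hat u)-e(u)|^2+|\zeta|\,|e(\hat u)-e(u)| .$$

Also $|e(s)-e(s')|\ge\frac23|s-s'|$ on $[0,1]$, so $|\hat u-u|\le3|\zeta|/r$. Therefore

$$\|\hat u-u\|\le\frac3r(\delta+|\hat c-c|)\le\frac{18\,\delta}{r^2\sqrt{\lambda(u)}},$$

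and (11) completes the proof. ∎

### 3.4. Proof of Theorem 1

*Upper bound.* Assume the two conditions in (2). Take $m=\min(n,Kd)$ and divide $I$ into $\lceil n/m\rceil\le2n/m$ windows of at most $m$ pixels. By (1), for large $N$ every image with at most $K$ distinct patches is $(\kappa,0)$-self-similar, with

$$\kappa=\frac{2K}m=2\max\Big(\frac Kn,\frac1d\Big)\to0,\qquad\tau^2\le\frac{\log K+\log d}{d^2}\to0 .$$

Theorem 2 and Minkowski's inequality give $(\mathbb E\|\hat u-u\|^2)^{1/2}\le b+o(1)$, uniformly in $u$ and $\eta$. The computing time is treated in Section 4.1.

*Lower bounds.* Suppose first that $\sigma>0$, and let $\phi_\sigma$ be the density of $N(0,\sigma^2)$. Following Huber [18], let $F$ be the law with density

$$(1-p)\max\{\phi_\sigma(x-b),\phi_\sigma(x+b)\}.$$

Its total mass is $2(1-p)\Phi(b/\sigma)=1$. For $\omega=\pm1$ we can write $F=(1-p)N(\omega b,\sigma^2)+p\,G_\omega$, with $G_\omega$ a probability law.

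Fix a set $\Gamma\subset I$. Let the $a(i)$ be independent and uniform on $\{b,1-b\}$ for $i\in\Gamma$, and let $a(i)=b$ elsewhere. Let $\omega$ be an independent uniform sign, and set $u=a+\omega b\in[0,1]^I$. Given $(a,\omega)$, draw the $\eta(i)-a(i)$ independently from $G_\omega$.

The $v(i)-a(i)$ are then i.i.d. with law $F$, whatever $(a,\omega)$ is. So $\omega$ is independent of $(a,v)$, and every estimator satisfies

$$
\mathbb E\|\hat u-u\|^2=b^2+\mathbb E\|\hat u-a\|^2\ge b^2+c_0\frac{|\Gamma|}n .\tag{12}
$$

Here $c_0=\mathbb E\operatorname{Var}(a(i)\mid v(i))$ for $i\in\Gamma$. It depends only on $(p,\sigma)$, and it is positive because $F$ has a positive density and $b\neq1-b$. If $\sigma=0$, then $b=0$, and taking $\eta=1-a$ gives (12) with $c_0=p(1-p)$.

It remains to choose $\Gamma$ so that $u$ always has at most $K$ distinct patches. The choice $\Gamma=\emptyset$ gives $\mathcal R(n,d,K)\ge b^2$.

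Suppose that $K\ge\gamma n$ along a subsequence, with $0<\gamma\le1$. Let $\Gamma$ be a square of side $\ell=\lfloor\sqrt\gamma N/2\rfloor$. For large $N$, there are at most $1+(\ell+d)^2\le K$ distinct patches, and $|\Gamma|/n\to\gamma/4$.

Suppose instead that $\log K\ge\gamma d^2$ along a subsequence. Fix an integer $s$ with $s^{-2}(1+2\log s)<\gamma$, and let

$$\Gamma=\{(sj_1,sj_2):0\le j_1,j_2<\lfloor N/s\rfloor\}.$$

Each patch contains at most $q=\lceil d/s\rceil^2$ points of $\Gamma$. So the number of distinct patches is at most

$$\sum_{j\le q}\binom{d^2}{j}\le\exp\big(q(1+\log(d^2/q))\big),$$

which is at most $K$ for large $N$. Also $|\Gamma|/n\to s^{-2}$.

In both cases, (12) shows that $\mathcal R(n,d,K)$ does not tend to $b^2$. ∎

## 4. Computation and Comparisons

### 4.1. Choices of Parameters and Computing Time

All three filters use $d$ and the search windows. The level set filter also needs an admissible value of $\kappa$. The variational filter needs only a lower bound on $\beta$, and $\lceil\log_2n\rceil$ iterations suffice. The circle filter has no further parameter.

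By the Schur complement, $Q_W(f)+\|f\|^2\le s$ holds exactly when some symmetric matrix $B$ satisfies

$$
\begin{pmatrix}W&\Pi f\\(\Pi f)^{\mathsf T}&B\end{pmatrix}\succeq0,\qquad\operatorname{tr}B\le nd^2s .
$$

Thus (9), step 1 of the circle filter, and linear optimization over $\mathcal C$ are semidefinite programs of size polynomial in $n$. The last of these gives a separation oracle for the set of $t$-bright images. Since $y_t$ takes at most $n+1$ values, the level set filter solves at most $(n+1)L$ convex programs, where $L\le n^{1/8}+1$.

The feasible sets can be taken bounded, since $S_\mu\le4/\mu$. In their affine hulls they contain explicit balls of inverse polynomial radius. For the level set filter, take $f\equiv\min(\rho,1)/2$ and the matrix $W_{\kappa/2}$ of Lemma 1, where $W$ averages over each window. For the other filters, take $f\equiv1/2$ and $W_{1/2}$. In (9), clipping $v$ to $[0,1]$ does not change the minimizers.

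The ellipsoid method [24] therefore finds, in polynomial time, feasible points with objective error at most $\epsilon_0$, for any inverse polynomial $\epsilon_0$. Our proofs use optimality only by comparison with one competitor. This error therefore adds $O(\epsilon_0/\beta)$ to the bounds in Theorems 2 and 3, and $O(\epsilon_0)$ to (11).

### 4.2. Comparison with NL-means

We show that under (A), the usual weights can fail even on a striped image. For binary data, let $\mathcal H(i,j)$ be the number of positions at which $v(\mathcal N_i)$ and $v(\mathcal N_j)$ differ. The unweighted Euclidean distance and its truncated versions are increasing functions of $\mathcal H$.

**Proposition 1.** *Let $\sigma=0$ and $0<p<1/2$, and fix an integer $q\ge4/(p(1-2p))$. Let $N\to\infty$ through multiples of $q$, with $d/N\to0$ and $d^2/\log n\to\infty$. There are binary images with at most $2dq$ distinct patches, and binary impulses, with the following property. Any weighted mean or weighted median of the $v(j)$, $j\in I$, with weights $\psi(\mathcal H(i,j))$, where $\psi\ge0$ is nonincreasing and $\psi(0)>0$, has mean squared error at least $p/(12q)-o(1)$.*

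*Proof.* Let $A$ be the strip $0\le i_1<\lfloor N/3\rfloor$. Set $u(i)=1$ if $i\in A$ and $q$ divides $i_2$, and $u(i)=0$ otherwise. A patch has at most $2d$ possible row patterns and $q$ possible phases. Take $\eta=1-u$ on $A$ and $\eta=0$ elsewhere.

Fix $i$ with $u(i)=1$ and $\mathcal N_i\subset A$. The proportion of such pixels tends to $1/(3q)$. Let $\mathcal H_0$ be the number of ones in $v(\mathcal N_i)$. For $j\in A\setminus\{i\}$,

$$\mathcal H(i,j)-\mathcal H_0=\sum_{x\in P:\ j+x\in A}\big[\mathbf 1\{v(i+x)\ne v(j+x)\}-v(i+x)\big].$$

The sum runs over at least $d/2$ complete rows of $P$. Each term has mean at least $p(1-2p)-u(i+x)$, and the mean of $u$ over a row of the patch is at most $1/q+1/d$. So for large $d$ the sum has mean at least $p(1-2p)d^2/4$.

The sum depends on at most $2d^2$ independent variables, each of which changes it by at most 3. By McDiarmid's inequality and a union bound, it is positive for all such $j$ with probability $1-o(1)$.

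Hence, with probability $p-o(1)$, we have $v(i)=0$ and every $j$ with $v(j)=1$ has weight at most $\psi(\mathcal H_0)$. There are at most $n/3$ such $j$. At least $n/2$ pixels have an all-zero patch, and so have weight $\psi(\mathcal H_0)$. The ones therefore carry less than half of the total weight, and the error at $i$ is at least $1/2$. ∎

On the same data, with the same $d$ and a single window, Theorem 3 gives an error $O(d/n+\sqrt{\log n}/d)$, which tends to zero. Proposition 1 does not cover smaller windows, or weights that include a local impulse detector as in [7].

## 5. Conclusions and Further Work

We have characterized when the repetition of patches allows mixed noise with arbitrary impulse values to be removed as well as from a constant image, and we have attained this limit in polynomial time. The same convex description of self-similarity gives a variational filter whose error is controlled by the mean of $1/|I_i|$. It also gives a blind filter for impulses with a common law and any $p<1$.

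The limit in Theorem 1 is exact, but we do not claim that the exponent $1/4$ in Theorem 2, or the terms $\tau$ and $pb$ in Theorem 3, are optimal. Results on clustering [25] suggest that the order $1/d$ of $\tau$ may be a computational barrier. We have made no numerical experiments, and our constants are too large to be informative at the usual patch sizes. A fast solver for (9) would be the natural next step.
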